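# ARCSINE SAMPLING IS RATE-OPTIMAL FOR EVERY SEPARABLE STATIONARY KERNEL IN OFFLINE SIMULATION ONLINE APPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In offline-simulation-online-application, system designs are simulated at random covariates, and stochastic kriging later evaluates and compares them at the covariate that occurs. We ask how to draw the covariates without knowing the kernel. We assume a box-shaped covariate space, a known trend, normal noise, and an online covariate density bounded away from zero. With one covariate, the arcsine law is optimal for every continuous stationary kernel, up to a kernel-independent constant. Once the number of covariate points exceeds a multiple of the effective dimension times its logarithm, the largest mean squared error is, with high probability, within that constant of the integrated error of any sequential procedure. For continuous sample paths, the exponent of the false-selection probability is optimal in the same sense. These results extend to separable kernels in every dimension. For such kernels, a sampling law has uniformly near-optimal maximal kriging variance exactly when it dominates a multiple of the arcsine law. Without separability, no law has this property in dimension two or more.

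## 1 INTRODUCTION

Simulation is often too slow to be started after a decision problem has arrived. Offline-simulation-online-application (OSOA) therefore simulates in advance, over the range of the problem's input parameters, or covariates, and answers later queries with a fitted model (Shen, Hong, and Zhang 2017). It serves two purposes: system evaluation (SE) and system optimization (SO). The basic question is how much online accuracy a given offline budget can buy.

Gao, Li, and Du (2019) studied this question for stochastic kriging (SK; Ankenman, Nelson, and Staum 2010) with independently drawn covariates. They bounded the integrated mean squared error (IMSE) and the integrated probability of false selection (IPFS). Their bounds require a moment condition on the kernel's eigenfunctions. Their fastest IPFS rate also requires Assumption 7 of that paper, which asks the largest mean squared error (MSE) to follow the IMSE rate and is left unverified. Li, Gao, and Du (2023) treat more kernels and propose the resulting rates as a benchmark for better sampling schemes.

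This leaves open which sampling distribution to use, and how much is lost against a scheme tailored to the kernel. The issue is a practical one, because the kernel is usually chosen after the simulation has been run.

We answer it on a box, with a known trend and normal noise. Consider separable stationary kernels, a class that contains all stationary kernels when there is one covariate. For this class, independent draws from the arcsine law match every sequential procedure up to constants, for both SE and SO (Theorems 1 and 2). No assumption on eigenvalues, eigenfunctions or the shape of the spectrum is made. We need enough distinct covariate points, and the comparison uses an online density bounded below and, for SO, continuous sample paths. Theorem 3 shows that for the maximal kriging variance the arcsine law is essentially the only such choice. It also shows that with two or more covariates no choice works for all stationary kernels.

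Two streams of literature are related to this paper. The first is experimental design. Optimal designs for polynomial regression on an interval converge to the arcsine law (see Bloom, Bos, and Levenberg 2011), and Dette and Pepelyshev (2010) proposed arcsine-type designs for kriging. The closest work is that of Avron et al. (2019), who found a spectrum-independent sampling law on an interval. If $D$ is the effective dimension, they bound the normalized kriging variance under uniform sampling by order $D/(1-|x|)$. This bound is not integrable, and truncating it costs a factor $\log D$. The same form of bound appears for exponential sums in Borwein and Erdélyi (2000), Chen and Price (2019), and Erdélyi, Musco, and Musco (2020). Proposition 1 replaces it by the integrable bound $D/\sqrt{1-x^2}$ for every spectrum, which to our knowledge is new. Janz, Akhavan, and Tsybakov (2026) determine the order of the maximal effective dimension under prescribed spectral decay.

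The second stream is contextual ranking and selection. Rate-optimal allocations are known there for finitely many contexts or for linear models (Cakmak, Gao, and Zhou 2022; Du, Gao, and Chen 2022).

## 2 PROBLEM STATEMENT

We use the following notation:

- $\mathscr X=[-1,1]^d$: the covariate space;
- $y_i(x)$: the mean performance of design $i\in\{1,\dots,k\}$, where $k\ge2$;
- $m$, $n$, $N=mn$: the numbers of covariate points, replications per point, and runs per design;
- $Q$, $\nu$: the offline sampling law and the online covariate law;
- $A_d$: the arcsine law, with density $\prod_j\pi^{-1}(1-x_j^2)^{-1/2}$;
- $U_d$: $2^{-d}$ times Lebesgue measure on $[-2,2]^d$;
- $C$: an absolute constant, and $C_d,c_d$: positive constants depending only on $d$. All may change from line to line.

**Assumption 1** The $y_i$ are independent centered Gaussian processes with nonzero continuous stationary kernels $\Sigma_i$. The simulation errors are centered normal variables, independent of each other and of the $y_i$, with known variances $\sigma_i^2(x)\in[\underline\sigma^2,\overline\sigma^2]$. We put $\beta=\underline\sigma^2/\overline\sigma^2>0$.

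**Assumption 2** Each kernel is separable: $\Sigma_i(h)=\prod_j\Sigma_{ij}(h_j)$. This is no restriction when $d=1$.

**Assumption 3** $\nu$ is at least $p$ times the uniform law on $\mathscr X$, for some $p>0$.

**Assumption 4** The $y_i$ have continuous sample paths.

The *random scheme* draws $m$ points independently from $Q$ and runs each design $n$ times at each point. It predicts with the posterior means $\hat y_i$ and selects $\hat\imath(x)\in\arg\min_i\hat y_i(x)$. A *sequential procedure* may choose each run in $\mathscr X$ using the kernels, $\nu$ and all earlier outputs. It makes at most $N$ runs of each design and may use any predictor and selection rule.

For an indifference parameter $\Delta_0>0$, the measures for SE and SO are
$$\mathscr M=\max_i\int \mathrm{MSE}_i\,d\nu,\qquad \mathscr P=\int\Pr\Big(y_{\hat\imath(x)}(x)-\min_iy_i(x)\ge\Delta_0\Big)\,\nu(dx).$$
For the random scheme, both are conditional on the sampled covariates.

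Let $\Sigma$ be a stationary kernel with reproducing kernel Hilbert space $\mathbb H$, and write $\Sigma_x=\Sigma(\cdot-x)$. For a finite measure $\xi$, put $T_\xi=\int\Sigma_x\otimes\Sigma_x\,\xi(dx)$ and define
$$v(x;\xi)=\langle\Sigma_x,(I+T_\xi)^{-1}\Sigma_x\rangle=\sup_{\phi\in\mathbb H\setminus\{0\}}\frac{\phi(x)^2}{\|\phi\|_{\mathbb H}^2+\int\phi^2d\xi}.\tag{1}$$
After runs at $x_1,x_2,\dots$, the posterior variance of $y_i(x)$ is $v_i(x;\sum_j\delta_{x_j}/\sigma_i^2(x_j))$. This remains true for sequentially chosen points, since the sampling rule does not enter the likelihood.

The function $v$ is continuous in $x$, and decreasing and convex in $\xi$. It is unchanged when $x$ and $\xi$ are translated together. For $0<c\le1$ we have $v(x;c\xi)\le v(x;\xi)/c$. The effective dimension
$$D(\xi)=\int v(x;\xi)\,\xi(dx)=\operatorname{tr}T_\xi(I+T_\xi)^{-1}$$
is increasing in $\xi$. Our rate function is
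$$B=\max_iv_i(0;\lambda U_d),\qquad\lambda=N/\overline\sigma^2 .$$

Finally, let $\Gamma(Q,\Sigma,\lambda)$ be the *price* of sampling from $Q$:
$$\Gamma(Q,\Sigma,\lambda)=\frac{\sup_{x\in\mathscr X}v(x;\lambda Q)}{V^*},\qquad V^*=\inf_{\xi}\sup_{x\in\mathscr X}v(x;\lambda\xi),$$
where $\xi$ ranges over the probability measures on $\mathscr X$. We call $Q$ *universal* for a class of kernels if $\Gamma$ is bounded over the class and over $\lambda>0$.

## 3 MAIN RESULTS

The difficulty lies near the boundary, where a predictor must draw almost all of its data from one side. We begin with $d=1$ and write $\hat f(\omega)=\int f(u)e^{\mathrm i\omega u}du$. Let $\mu$ be the spectral measure of $\Sigma$, and let $\xi$ have density $w$. The Cauchy–Schwarz inequality and (1) give, for any weight function $f$,
$$v(x;\xi)\le\int|1-\hat f|^2d\mu+\int\frac{|f(u)|^2}{w(x+u)}\,du.\tag{2}$$

The first lemma converts a two-sided weight function into a nearly one-sided one, without reference to $\mu$. Its use of an auxiliary outer factor is in the spirit of Beurling and Malliavin (1962). The facts on Hardy spaces that we need are in Garnett (2007, Chapter II).

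**Lemma 1** Let $G=1-\hat g$, where $g\in L^2$ is supported in $[-\frac12,\frac12]$. Suppose that $0\le G\le1$ and $\Lambda=\int(1-G)<\infty$. For $0<t\le\frac12$ put $\rho(u)=\min\{1,\sqrt{t+|u|}\}$. Then some $f\in L^2$ supported in $[-t,1]$ satisfies
$$|1-\hat f|^2\le CG\ \text{ on }\mathbb R,\qquad\int|f|^2\rho\le C\Lambda .$$

*Proof.* Write $P_\eta Y$ for the convolution of $Y$ with the Poisson kernel $P_\eta(h)=\eta/(\pi(h^2+\eta^2))$. For nonnegative $Y\in L^1\cap L^2$ with Hilbert transform $\tilde Y$, let $O_Y=\exp(-(Y+\mathrm i\tilde Y)/2)$. This is an outer function on the upper half-plane, with
$$|O_Y(\omega)|^2=e^{-Y(\omega)},\qquad|O_Y(\omega+\mathrm i\eta)|^2=e^{-P_\eta Y(\omega)}.$$
Since $|1-O_Y|\le|Y+\mathrm i\tilde Y|/2$, we have $O_Y=1-\hat\theta_Y$ with $\theta_Y\in L^2[0,\infty)$. Plancherel's theorem gives
$$I_Y(\eta):=\int\big(P_\eta e^{-Y}-e^{-P_\eta Y}\big)d\omega=2\pi\int_0^\infty|\theta_Y(u)|^2(1-e^{-2\eta u})\,du.\tag{3}$$

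*Step 1: the intervals where $G$ is small.* The function $G$ is entire of exponential type at most $\frac12$. Bernstein's inequality gives $|G'|\le\frac12$ on $\mathbb R$. Let $J_1,J_2,\dots$ be the components of $\{G<\frac12\}$ that meet $\{G\le\frac14\}$, with left endpoints $c_j$ and lengths $r_j$. Then
$$r_j\ge1,\qquad\sum_jr_j\le2\Lambda,$$
so there are finitely many of them.

Put $Z=-\log G$, $Z_j=Z1_{J_j}$ and $Z_0=Z-\sum_{j\ge1}Z_j$. Then $Z_0\le2(1-G)$. The zeros of $G$ have finite order, so $Z\in L^1\cap L^2$.

The function $e^{\mathrm iz/2}G(z)$ is bounded in the upper half-plane and has boundary modulus $G$. Hence it equals $\mathcal I\,O_Z^2$ for an inner function $\mathcal I$. This has two consequences.

First, on the real line $e^{\mathrm i\omega/2}\overline{O_Z}=\mathcal I\,O_Z\in H^\infty$. Thus $e^{\mathrm i\omega/2}\overline{\hat\theta_Z}\in H^\infty\cap L^2\subset H^2$, which means that $\theta_Z$ is supported in $[0,\frac12]$.

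Second, because $|G(\bar z)|=|G(z)|$,
$$\log|G(\omega+\mathrm i\eta)|\le|\eta|/2-P_{|\eta|}Z(\omega).$$
On the circle with center $c_j$ and radius $r_j$ we have $P_{|\eta|}Z\ge|\eta|\int Z_j/(4\pi r_j^2)$. Subharmonicity of $\log|G|$ and $G(c_j)=\frac12$ now give
$$-\log2\le\frac{r_j}2-\frac{\int Z_j}{2\pi^2r_j},\qquad\text{so}\qquad\int Z_j\le Cr_j^2.\tag{4}$$

*Step 2: widening the intervals.* Define
$$a_j=r_j\min\{r_j,t^{-1/2}\},\qquad W_j(\omega)=\log\Big(1+\frac{a_j^2}{(\omega-c_j)^2}\Big),\qquad W=\max_jW_j,$$
with $W=0$ if there are no intervals. Then $W\in L^1\cap L^2$, and $\int W\le2\pi\sum_ja_j\le C\Lambda/\sqrt t$. We claim that
$$\int_1^{4/t}I_Y(\eta)\,\eta^{-3/2}d\eta\le C\Lambda\qquad\text{for }Y=W\text{ and }Y=W+Z.\tag{5}$$

Take $Y=W$ first. For a nonnegative random variable $V$, Taylor's formula gives $\mathrm Ee^{-V}-e^{-\mathrm EV}\le\frac12\operatorname{Var}V$. Also $(W(\omega)-W(\omega'))^2\le\sum_j(W_j(\omega)-W_j(\omega'))^2$. Therefore
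$$I_W(\eta)\le\frac12\sum_j\iint P_\eta(\omega-\omega')\big(W_j(\omega)-W_j(\omega')\big)^2d\omega\,d\omega'=\frac1{2\pi}\sum_j\int|\hat W_j(u)|^2(1-e^{-\eta|u|})\,du.$$
Here $|\hat W_j(u)|=2\pi(1-e^{-a_j|u|})/|u|\le2\pi\min\{a_j,1/|u|\}$. Integrating against $\eta^{-3/2}d\eta$ over $(0,\infty)$ gives at most
$$C\sum_j\int|\hat W_j(u)|^2|u|^{1/2}du\le C\sum_j\sqrt{a_j}\le C\sum_jr_j\le C\Lambda .$$

For $Y=W+Z$, the integrand in (3) exceeds the integrand for $W$ by at most
$$e^{-P_\eta W}\big(1-e^{-P_\eta Z}\big)\le P_\eta Z_0+\sum_{j\ge1}e^{-P_\eta W_j}\min\{1,P_\eta Z_j\}.$$
The term $P_\eta Z_0$ contributes at most $C\Lambda$ to (5). For the others, let $z=\omega+\mathrm i\eta$ with $\eta\ge1$. Then
$$e^{-P_\eta W_j(\omega)}=\frac{|z-c_j|^2}{|z-c_j+\mathrm ia_j|^2},\qquad\min\{1,P_\eta Z_j(\omega)\}\le\frac{Cr_j^2\eta}{|z-c_j|^2}.$$
The inequality follows from (4) if $|z-c_j|\ge2r_j$, and from $\eta\ge1$ otherwise. The product of the two quantities has $\omega$-integral at most $Cr_j^2\eta/(\eta+a_j)$. Its contribution to (5) is therefore at most
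$$Cr_j^2\int_0^{4/t}\frac{d\eta}{\sqrt\eta\,(\eta+a_j)}\le Cr_j^2\min\Big\{\frac1{\sqrt{a_j}},\frac1{a_j\sqrt t}\Big\}\le Cr_j .$$
Summing over $j$ proves (5).

If $u\ge t/2$ and $\eta_0=\max\{1,1/u\}$, then $[\eta_0,2\eta_0]\subset[1,4/t]$. Hence $\int_1^{4/t}(1-e^{-2\eta u})\eta^{-3/2}d\eta\ge\rho(u)/C$. Combining this with (3) and (5),
$$\int_{t/2}^\infty|\theta_Y|^2\rho\le C\Lambda\qquad\text{for }Y=W\text{ and }Y=W+Z.\tag{6}$$

*Step 3: the weight function.* Fix a smooth function $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Let $\Pi_b$ map $1-\hat\theta$ to $1-(\chi(\cdot/b)\theta)^\wedge$. This is convolution with a kernel whose $L^1$ norm does not depend on $b$, so it increases supremum norms by at most a factor $C$. Set
$$\Theta=O_WO_Z=O_{W+Z},\qquad M=\Pi_t\Theta,\qquad R=\Theta-M,\qquad F=O_Z\cdot\Pi_{1/2}O_W\cdot\overline M .$$
The three factors of $F$ have spectra in $[0,\frac12]$, $[0,\frac12]$ and $[-t,0]$. Thus $F=1-\hat f$ with $f\in L^2$ supported in $[-t,1]$. Moreover $|F|^2\le CG$ almost everywhere, and hence everywhere by continuity.

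Write $\|\hat h\|_\rho^2=\int|h|^2\rho$. By (6), $\|R\|_\rho^2\le C\Lambda$. Since $\rho\ge\sqrt t$, also $\|R\|_2^2\le C\Lambda/\sqrt t$. We bound the three terms of
$$\hat f=(1-|M|^2)-R\overline M+O_Z\,(O_W-\Pi_{1/2}O_W)\,\overline M .$$

The first term has spectrum in $[-t,t]$, where $\rho\le\sqrt{2t}$. Its modulus is at most $1-Ge^{-W}+C|R|$. Its squared $L^2$ norm is thus at most $C(\Lambda+\int W+\|R\|_2^2)\le C\Lambda/\sqrt t$, and its squared $\rho$-norm is at most $C\Lambda$.

For the second term, split $R$ into pieces with spectra in $[lt,(l+1)t]$, $l\ge0$. Multiplication by $\overline M$ moves such a spectrum into $[(l-1)t,(l+1)t]$ and increases the $L^2$ norm by at most a factor $C$. These intervals have bounded overlap, and $\rho$ varies by a bounded factor on each. So $\|R\overline M\|_\rho^2\le C\|R\|_\rho^2\le C\Lambda$.

For the third term, $\rho\le1$ gives the bound $C\int_{1/4}^\infty|\theta_W|^2$, which is at most $C\Lambda$ by (6). ∎

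Lemma 1 yields the central inequality of this paper.

**Proposition 1** There is an absolute constant $C_0$ with the following property. Let $\Sigma$ be any continuous stationary kernel on $\mathbb R$, let $\lambda>0$, and let $L$ be Lebesgue measure on $[-1,1]$. Then for $|x|<1$,
$$\lambda v(x;\lambda A_1)\le C_0D(\lambda L),\qquad\lambda v(x;\lambda L)\le\frac{C_0D(\lambda L)}{\sqrt{1-x^2}},\tag{7}$$
and for $|x|\le1$,
$$v(x;\lambda A_1)\le C_0\,v(0;\lambda U_1).\tag{8}$$

*Proof.* Replacing $\Sigma$ by $\lambda\Sigma$, we may take $\lambda=1$. Let $D_\ell$ be the effective dimension of Lebesgue measure on an interval of length $\ell$.

Let $T$ be the integral operator with kernel $\Sigma(u-u')$ on $L^2[0,\frac12]$, with real orthonormal eigenfunctions $\varphi_l$ and eigenvalues $\tau_l$. With $e_\omega(u)=e^{\mathrm i\omega u}$, define
$$G(\omega)=2\langle(I+T)^{-1}e_\omega,e_\omega\rangle=1-2\sum_l\frac{\tau_l}{1+\tau_l}|\hat\varphi_l(\omega)|^2 .$$
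Then $0\le G\le1$, and $1-G$ is the transform of a bounded function supported in $[-\frac12,\frac12]$. Parseval's identity and $T=\int e_\omega\otimes e_\omega\,d\mu$ give
$$\int(1-G)\,d\omega=4\pi D_{1/2},\qquad\int G\,d\mu=2\operatorname{tr}(I+T)^{-1}T=2D_{1/2}.$$

By symmetry, assume $x\le0$. Take $t=\min\{1+x,\frac12\}$ and the function $f$ of Lemma 1, so that $x+\operatorname{supp}f\subset[-1,1]$. The first term in (2) is at most $CD_{1/2}\le CD_2$. For the arcsine density, $1/w(x+u)\le C\rho(u)$. For Lebesgue measure, $1/w=1\le\rho(u)/\sqrt t$. This proves (7).

After rescaling, the second bound in (7) reads
$$v(x;\mathrm{Leb}[0,\ell])\le\frac{CD_\ell}{\sqrt{x(\ell-x)}}.$$
The integral of the left side over $[0,\ell]$ is $D_\ell$. For $\ell\ge8$, the points within distance 2 of an endpoint contribute at most $CD_\ell/\sqrt\ell$. Fix an absolute $\ell$ that makes this at most $D_\ell/2$. At every other point, the left side is at most $v(0;\mathrm{Leb}[-2,2])\le v(0;U_1)$. Hence $D_2\le D_\ell\le2\ell\,v(0;U_1)$. Now (8) follows from (7) and continuity in $x$. ∎

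Proposition 1 has a consequence outside kriging. Let $\mu$ have finitely many atoms and let $\lambda\to\infty$ in (7). Every sum $\phi$ of $s$ exponentials with arbitrary real frequencies then satisfies
$$|\phi(x)|^2\le Cs\int|\phi|^2dA_1,\qquad|\phi(x)|^2\le\frac{Cs}{\sqrt{1-x^2}}\int_{-1}^1|\phi|^2 .$$
These are the classical bounds for polynomials of degree $s$, with no separation of the frequencies required.

The next lemma shows that the right side of (8) cannot be beaten. It uses the device of averaging over translations, familiar from the work on exponential sums cited above.

**Lemma 2** Let $\Sigma$ be a continuous stationary kernel on $\mathbb R^d$, and let $\xi$ be a measure on $\mathscr X$ of mass at most $\lambda'$. If $S\subset\mathscr X$ has volume $|S|=\alpha2^d>0$, then
$$\frac1{|S|}\int_Sv(x;\xi)\,dx\ge\alpha\,v(0;\lambda'U_d).$$

*Proof.* Let $\bar\xi$ be the average over $x\in S$ of the translate of $\xi$ by $-x$. It is supported in $[-2,2]^d$ and has density at most $\lambda'/|S|$, so $\bar\xi\le(\lambda'/\alpha)U_d$. By translation invariance and convexity, the left side is at least $v(0;\bar\xi)$. Finally, $v(0;\bar\xi)\ge v(0;\lambda'U_d/\alpha)\ge\alpha\,v(0;\lambda'U_d)$. ∎

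**Theorem 1** Let Assumption 1 hold.

(i) Under Assumption 2, let $Q\ge qA_d$ for some $q>0$, and put $K=C_0^d\lambda B/q$. With probability at least $1-8kKe^{-m/(10K)}$, the random scheme satisfies
$$\mathscr M\le\max_i\sup_{x\in\mathscr X}\mathrm{MSE}_i(x)\le2C_0^dB/q .$$

(ii) Under Assumption 3, every sequential procedure has $\mathscr M\ge p\beta B$.

*Proof.* (i) Fix a design and drop its index. For a product kernel and a product measure, $T_\xi$ is a tensor product. Therefore
$$v\Big(x;\lambda\bigotimes_j\xi_j\Big)=\int\frac{\pi_1(d\tau_1)\cdots\pi_d(d\tau_d)}{1+\lambda\tau_1\cdots\tau_d},$$
where $\pi_j$ is the spectral measure of the $j$th operator at the $j$th kernel section. With all the other $\tau_l$ fixed, the integral over $\tau_j$ is a one-dimensional kriging variance at intensity $\lambda\prod_{l\ne j}\tau_l$. Inequality (8) holds at every intensity, and trivially at zero. Applying it to one coordinate at a time gives
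$$\sup_{x\in\mathscr X}v(x;\lambda A_d)\le C_0^d\,v(0;\lambda U_d).\tag{9}$$
Hence $\lambda v(x;\lambda Q)\le K$ on $\mathscr X$.

Let $T=T_{\lambda Q}$ and $\psi_j=\sqrt{\lambda/m}\,(I+T)^{-1/2}\Sigma_{x_j}$. Then $\|\psi_j\|^2\le K/m$. The operator $H=\sum_j\mathrm E\,\psi_j\otimes\psi_j=T(I+T)^{-1}$ has norm at most 1 and trace at most $K$. Consider the event
$$H-\sum_j\psi_j\otimes\psi_j\preceq\tfrac12I.\tag{10}$$
On it, $I+T_\xi\succeq\frac12(I+T)$ for $\xi=(\lambda/m)\sum_j\delta_{x_j}$. The measure that determines the actual MSE dominates $\xi$. So $\mathrm{MSE}(x)\le2v(x;\lambda Q)$ for all $x$.

If $\|H\|\le\frac12$, then (10) always holds. Otherwise we use the following Bernstein inequality (Tropp 2015, Theorem 7.7.1; see Minsker 2017 for the passage to Hilbert spaces). Let $X_j$ be independent centered self-adjoint operators with $X_j\preceq bI$ and $\sum_j\mathrm EX_j^2\preceq V$. For $\tau\ge\|V\|^{1/2}+b/3$,
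$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge\tau\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\tau^2}{2\|V\|+2b\tau/3}\Big).$$
Take $X_j=H/m-\psi_j\otimes\psi_j$, $b=K/m$, $V=bH$ and $\tau=\frac12$. If $m\ge8K$, this shows that (10) fails with probability at most $8Ke^{-m/(10K)}$. If $m<8K$, that bound exceeds 1, because $K>\frac12$. A union bound over the designs completes the proof.

(ii) Given the outputs, the MSE of any predictor is at least the posterior variance $v_i(x;\xi_i)$, where $\xi_i$ has mass at most $\lambda/\beta$. Apply Lemma 2 with $S=\mathscr X$, and use $v_i(0;\lambda U_d/\beta)\ge\beta v_i(0;\lambda U_d)$. ∎

Theorem 1 compares the *largest* error of the random scheme with the *average* error of its competitors, and their ratio is bounded independently of the kernels.

The number $K$ is of the order of the effective dimension. Indeed, the uniform law is at most $(\pi/2)^dQ/q$, so Lemma 2 gives $\lambda B\le C_d\max_iD_i(\lambda Q)/q$, while $D_i(\lambda Q)\le K$. Part (i) thus needs $m$ of order $K\log K$. For fixed $n$ this holds eventually whenever $\Sigma_i(0)-\Sigma_i(h)=O(\|h\|^\alpha)$ for some $\alpha>0$, since averaging over a small cube gives $B=O(\lambda^{-\alpha/(\alpha+d)})$.

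If the eigenvalues under $Q$ decay like $e^{-cl^\kappa}$, then $D_i(\lambda Q)=O(\log^{1/\kappa}\lambda)$. Part (i) then bounds the largest MSE by $O(\log^{1/\kappa}(mn)/(mn))$. For separable kernels with a known trend, arcsine sampling therefore makes Assumption 7 of Gao, Li, and Du (2019) a theorem, without their eigenfunction condition.

**Theorem 2** Let Assumption 1 hold.

(i) Under the conditions and on the event of Theorem 1(i), the random scheme satisfies
$$\mathscr P\le2k\exp\Big\{-\frac{q\Delta_0^2}{16\,C_0^dB}\Big\}.$$

(ii) Under Assumptions 3 and 4, there is $c_1>0$, depending only on the kernels, $\Delta_0$ and $p$, such that every sequential procedure satisfies
$$\mathscr P\ge c_1\exp\Big\{-\frac{36\Delta_0^2}{\beta B}\Big\}.$$

*Proof.* (i) A false selection at $x$ requires $|\hat y_i(x)-y_i(x)|\ge\Delta_0/2$ for some $i$. Given the covariates, this error is centered normal with variance $\mathrm{MSE}_i(x)\le2C_0^dB/q$.

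(ii) A centered Gaussian measure on $C(\mathscr X)$ has 0 in its support. So the event $\{\max_i\sup_{\mathscr X}|y_i|\le\Delta_0\}$ has some probability $\gamma>0$. With probability at least $\gamma/2$, its posterior probability is at least $\gamma/2$. Fix such a history.

Let $\overline\Phi$ be the standard normal tail function, and define $r\ge0$ by $\overline\Phi(r)=\gamma/2$. The posterior means $\hat y_i$ and variances $v_i$ must then satisfy $|\hat y_i(x)|\le\Delta_0+r\sqrt{v_i(x)}$ for all $i$ and $x$.

Let $i^*$ attain the maximum in the definition of $B$. By Lemma 2, $v_{i^*}(x)\ge\beta B/2$ on at least half of the volume of $\mathscr X$. At such a point, let $i$ be the selected design, and choose $j\ne i$ with $i^*\in\{i,j\}$. The processes are independent under the posterior. So the posterior probability that $y_i(x)-y_j(x)\ge\Delta_0$ is at least
$$\overline\Phi\Big(\frac{3\Delta_0}{\sqrt{v_i(x)+v_j(x)}}+\sqrt2\,r\Big)\ge\frac1C\exp\Big\{-\frac{36\Delta_0^2}{\beta B}-4r^2\Big\},$$
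where we used $\overline\Phi(s)\ge e^{-s^2}/C$ for $s\ge0$. These points have $\nu$-measure at least $p/2$. Averaging over the history proves the claim. ∎

Theorem 2 identifies $\Delta_0^2/B$ as the order of the best possible IPFS exponent, and arcsine sampling attains it. If a competitor may divide $kN$ runs freely among the designs, both lower bounds remain valid with $\beta/k$ in place of $\beta$.

The last theorem describes the limits of kernel-free sampling. All kernels in it are continuous and stationary.

**Theorem 3**

(i) A law $Q$ is universal for the separable kernels if and only if $Q\ge qA_d$ for some $q>0$.

(ii) Let $d\ge2$. For every law $Q$ and every $s\ge C_d$, some kernel of rank at most $s$ has $\Gamma(Q,\Sigma,\lambda)\ge c_d(\log s)^{d-1}$ for all large $\lambda$. In particular, no law is universal for all stationary kernels.

(iii) For $0<\delta\le\frac12$, let $Q_\delta$ have density proportional to $\prod_j(1-|x_j|+\delta)^{-1}$. Suppose that $\Sigma(0)=1$ and that $1-\Sigma(h)\le1/(1+\lambda)$ whenever $\|h\|_\infty\le\delta$. Then $\Gamma(Q_\delta,\Sigma,\lambda)\le C_d\log^d(1/\delta)$.

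Sufficiency in (i) follows from (9) and Lemma 2. The remaining claims are proved in Section 4.

Part (i) excludes every bounded density, including the uniform one. The price is paid by the actual experiment: with constant noise variance, convexity gives $\mathrm E\,\mathrm{MSE}(x)\ge v(x;\lambda Q)$. Part (iii) shows that for Hölder continuous kernels, separable or not, a price polylogarithmic in the budget is attainable.

## 4 TEST KERNELS

Suppose that $\Sigma$ has rank at most $s$. The theorem of Kiefer and Wolfowitz (1960) provides a probability measure $\xi$ on $\mathscr X$ with $\sup_{\mathscr X}\phi^2\le s\int\phi^2d\xi$ for all $\phi\in\mathbb H$. Hence $V^*\le s/\lambda$. By (1), every $\phi\in\mathbb H$ that is not identically zero on $\mathscr X$ satisfies
$$\liminf_{\lambda\to\infty}\Gamma(Q,\Sigma,\lambda)\ge\frac{\sup_{\mathscr X}\phi^2}{s\int\phi^2dQ}.\tag{11}$$

**1. Nearly polynomial kernels: necessity in Theorem 3(i).** Suppose that $\Gamma\le\Gamma_0$ for all separable kernels. The uniform spectral measure on $\varepsilon\{-s,\dots,s\}^d$ gives a separable kernel of rank $(2s+1)^d$. Its space contains every polynomial of degree at most $s$ in each of the variables $\sin(\varepsilon x_j)/\varepsilon$. Letting $\varepsilon\to0$ in (11), we obtain
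$$\sup_{\mathscr X}\phi^2\le\Gamma_0(2s+1)^d\int\phi^2dQ$$
for every polynomial $\phi$ of degree at most $s$ in each $x_j$.

Let $F_s$ be the Fejér kernel, so that $0\le F_s\le F_s(0)=s+1$. For $b\in\mathbb R^d$ and $x_j=\cos\alpha_j$, take
$$\phi=\prod_j\big[F_s(\alpha_j-b_j)+F_s(\alpha_j+b_j)\big].$$
Let $\tilde Q$ be the law of $(\pm\arccos x_j)_{j\le d}$, where $x\sim Q$ and the signs are independent and fair. Then
$$\sup\phi\ge(s+1)^d,\qquad\int\phi^2dQ\le4^d(s+1)^d\,(F_s^{\otimes d}*\tilde Q)(b).$$
Thus $F_s^{\otimes d}*\tilde Q\ge8^{-d}/\Gamma_0$ everywhere. Fejér means converge weakly, so $\tilde Q$ dominates $8^{-d}/\Gamma_0$ times the uniform law on the torus. That is, $Q\ge8^{-d}A_d/\Gamma_0$. ∎

**2. Nearly harmonic kernels: Theorem 3(ii).** With two or more covariates, oscillation in one coordinate can be traded for decay in the others. Let $r$ be a large power of 2. For $j<d$, put $t_j=1-x_j$ and choose $a_j\in\{1,2,4,\dots,r\}$. For $b\in[-1,1]$, define
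$$z=x_d+\frac{\mathrm i}r\sum_{j<d}a_jt_j,\qquad\phi_{a,b}(x)=\prod_{j<d}(a_jt_j)\cdot\frac1r\sum_{l=r}^{2r-1}e^{\mathrm il(z-b)}.$$
At $t_j=1/a_j$ and $x_d=b$ we have $|\phi_{a,b}|\ge e^{-2(d-1)}$. Parseval's identity on $[-\pi,\pi]$ gives
$$\frac12\int_{-1}^1|\phi_{a,b}(x)|^2db\le\frac\pi r\prod_{j<d}(a_jt_j)^2e^{-2a_jt_j}.$$
The sum of the product over all choices of $a$ is at most $C_d$, uniformly in $x$. There are $(1+\log_2r)^{d-1}$ choices. So some pair $(a,b)$ satisfies
$$\int|\phi_{a,b}|^2dQ\le\frac{C_d}{r(\log r)^{d-1}}.\tag{12}$$

We now approximate $\phi_{a,b}$ using $O(r)$ real frequencies. Since $|lz|\le4dr$, replacing each $e^{\mathrm ilz}$ by its Taylor polynomial of degree $L=30dr$ changes $\phi_{a,b}$ by at most $(2r)^{d-1}e^{-L}$. This is negligible in (12).

Next put $\alpha_l=2\pi l/(2L+1)$. We have $\cos\alpha\operatorname{Re}z+\sin\alpha\operatorname{Im}z=(ze^{-\mathrm i\alpha}+\bar ze^{\mathrm i\alpha})/2$. Expanding the exponential shows that for $0\le h\le L$,
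$$\frac1{2L+1}\sum_{l=0}^{2L}e^{\mathrm ih\alpha_l}\,e^{\mathrm i\varepsilon(\cos\alpha_l\operatorname{Re}z+\sin\alpha_l\operatorname{Im}z)}=\frac{(\mathrm i\varepsilon z/2)^h}{h!}+O(\varepsilon^{h+1}),$$
uniformly on $\mathscr X$. Also $\sin(\varepsilon t_j)/\varepsilon\to t_j$, and $\operatorname{Re}z$ and $\operatorname{Im}z$ are affine in $x$. The truncated function is therefore a uniform limit of exponential sums with at most $2^{d-1}(2L+1)$ real frequencies.

Take a close enough approximation, and let $\mu$ be uniform on its frequencies and their negatives. The resulting kernel has rank at most $2^d(2L+1)$, and its space contains the real and imaginary parts of the approximation. By (12), one of these parts satisfies
$$\sup\phi^2\ge c_d\,r(\log r)^{d-1}\int\phi^2dQ,\qquad\sup\phi^2>0.$$
Choose $r$ as large as possible subject to $2^d(2L+1)\le s$, and apply (11). ∎

**3. General kernels: Theorem 3(iii).** For any probability measures $\xi,\xi'$ on $\mathscr X$,
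$$D(\lambda\xi)\le D(\lambda\xi+\lambda\xi')\le2\lambda\sup_{\mathscr X}v(\cdot\,;\lambda\xi').$$
Hence $D(\lambda\xi)\le2\lambda V^*$.

Suppose first that $t_j=1-|x_j|\ge\delta$ for all $j$. Let $\xi$ be uniform on $S=\prod_j[-t_j/2,t_j/2]$, and put $\Lambda_\delta=(6\log(1+1/\delta))^d$. On $x+2S$, the density of $Q_\delta$ is at least $1/(\Lambda_\delta|S|)$. For each $u\in S$, that set contains $x+S-u$, so $v(x;\lambda Q_\delta)\le\Lambda_\delta\,v(u;\lambda\xi)$. Averaging over $u$ gives $v(x;\lambda Q_\delta)\le2\Lambda_\delta V^*$.

Any other point $x$ lies within $\delta$, in the maximum norm, of such a point $x'$. By (1),
$$v(x;\lambda Q_\delta)\le2v(x';\lambda Q_\delta)+4\big(1-\Sigma(x-x')\big).$$
The last term is at most $4/(1+\lambda)$. Taking $\phi=\Sigma_x$ in (1) shows that $V^*\ge1/(1+\lambda)$, which completes the proof. ∎

## 5 CONCLUSIONS

On a box, with a known trend and normal noise, the offline stage of OSOA can be planned without knowing the kernel, provided that it is stationary and separable. Given enough distinct points, independent arcsine covariates attain the optimal order of the IMSE and of the IPFS exponent, under the conditions of Theorems 1 and 2. Knowing the kernel or sampling sequentially improves only the constants. For the maximal kriging variance, every universal law contains an arcsine component, and none exists for general stationary kernels in two or more dimensions.

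We have not optimized $C_0$ or treated an estimated trend. For nonseparable kernels, our lower bound on the price depends on the rank and our upper bound on a modulus of continuity. The two do not match, and the exact price remains open.

## REFERENCES

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic Kriging for Simulation Metamodeling". *Operations Research* 58(2):371–382.

Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. 2019. "A Universal Sampling Method for Reconstructing Signals with Simple Fourier Transforms". In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Beurling, A., and P. Malliavin. 1962. "On Fourier Transforms of Measures with Compact Support". *Acta Mathematica* 107:291–309.

Bloom, T., L. Bos, and N. Levenberg. 2011. "The Asymptotics of Optimal Designs for Polynomial Regression". arXiv:1112.3735.

Borwein, P., and T. Erdélyi. 2000. "Pointwise Remez- and Nikolskii-Type Inequalities for Exponential Sums". *Mathematische Annalen* 316:39–60.

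Cakmak, S., S. Gao, and E. Zhou. 2022. "Contextual Ranking and Selection with Gaussian Processes". arXiv:2201.07782.

Chen, X., and E. Price. 2019. "Active Regression via Linear-Sample Sparsification". In *Proceedings of the 32nd Conference on Learning Theory*.

Dette, H., and A. Pepelyshev. 2010. "Generalized Latin Hypercube Design for Computer Experiments". *Technometrics* 52(4):421–429.

Du, J., S. Gao, and C.-H. Chen. 2022. "A Contextual Ranking and Selection Method for Personalized Medicine". arXiv:2206.12640.

Erdélyi, T., C. Musco, and C. Musco. 2020. "Fourier Sparse Leverage Scores and Approximate Kernel Learning". In *Advances in Neural Information Processing Systems 33*.

Gao, S., C. Li, and J. Du. 2019. "Rate Analysis for Offline Simulation Online Application". In *Proceedings of the 2019 Winter Simulation Conference*.

Garnett, J. B. 2007. *Bounded Analytic Functions*. Revised 1st ed. New York: Springer.

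Janz, D., A. Akhavan, and A. B. Tsybakov. 2026. "Maximum Effective Dimension and Information Gain". arXiv:2608.24450.

Kiefer, J., and J. Wolfowitz. 1960. "The Equivalence of Two Extremum Problems". *Canadian Journal of Mathematics* 12:363–366.

Li, C., S. Gao, and J. Du. 2023. "Convergence Analysis of Stochastic Kriging-Assisted Simulation with Random Covariates". *INFORMS Journal on Computing* 35(2):386–402.

Minsker, S. 2017. "On Some Extensions of Bernstein's Inequality for Self-Adjoint Operators". *Statistics and Probability Letters* 127:111–119.

Shen, H., L. J. Hong, and X. Zhang. 2017. "Ranking and Selection with Covariates". In *Proceedings of the 2017 Winter Simulation Conference*, 2137–2148.

Tropp, J. A. 2015. "An Introduction to Matrix Concentration Inequalities". *Foundations and Trends in Machine Learning* 8(1–2):1–230.
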